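# Sharp Bounds on the Number of Local Minimizers in Multiplicative Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative regularization estimates the solution of a linear inverse problem $Tx=y$ by a nonzero local minimizer of $\|Tx-y\|^2\|x\|^2$. For matrices and nearly exact data, Gorgin proved that the corresponding regularization parameter is locally unique and continuously differentiable in the data. We determine how far this result extends.

Let $\hat y\neq0$ be the component of $y$ orthogonal to the range of $T$. We prove that $k$ nonzero local minimizers can exist only if $\|\hat y\|<\|y\|/(2k+1)$. The constant is optimal for every $k$.

We then let $y$ approach nonzero exact data $y^*$, subject to $\|\hat y\|\ge\theta\|y-y^*\|$. The number of local minimizers with small parameter is eventually at most $\frac12\sqrt{1+3/\theta^2}$. Every integer below this bound is reached if $T$ is compact, its range is not dense, and the ratios of its consecutive singular values tend to one. For $\theta>1/\sqrt5$, the small parameter is unique and depends smoothly on the data. For $\theta<1/\sqrt5$ and any compact operator of infinite rank with non-dense range, every selection of a small parameter makes the computed solution jump by a fixed fraction of the norm of the exact solution, at arbitrarily low noise levels.

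The counting bounds follow from an extremal property of the Padé approximants of fractional powers.

## 1 Introduction

### 1.1 Tikhonov and multiplicative regularization

Throughout, $T:X\to Y$ is a bounded linear operator between real Hilbert spaces, and $\hat y$ is the projection of $y$ onto $R(T)^\perp$. The Tikhonov solution with parameter $\alpha>0$ is
$$x_{\alpha,y}=(T^*T+\alpha I)^{-1}T^*y.$$
Multiplicative regularization looks instead for a nonzero local minimizer of
$$J(x;y)=\tfrac12\|Tx-y\|^2\|x\|^2 .$$
When $\hat y\ne0$, the nonzero stationary points of $J$ are the vectors $x_{\alpha,y}$ for which
$$F(\alpha,y):=\|Tx_{\alpha,y}-y\|^2-\alpha\|x_{\alpha,y}\|^2=0. \tag{1.1}$$
The method therefore spares the user a choice of parameter only to the extent that (1.1) singles one out.

### 1.2 Uniqueness and stability

Let $y^*\in R(T)\setminus\{0\}$ be the exact data. In finite dimensions, Gorgin [9, Section 3.3] used the implicit function theorem to show that (1.1) has a unique small solution for $y$ near $y^*$, and that this solution is $C^1$ in $y$. In infinite dimensions that argument was unavailable. Gorgin proved existence, selected the smallest solution, and proposed the noise condition
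$$\|\hat y\|\ge\theta\|y-y^*\| \tag{1.2}$$
as the setting in which the finite-dimensional theory might carry over [9, Chapters 4 and 5].

We show that uniqueness and stability carry over when $\theta>1/\sqrt5$ (Theorem 11). When $\theta<1/\sqrt5$, both fail for every compact operator of infinite rank with non-dense range (Theorems 13 and 14).

This threshold is the first of an explicit sequence. Table 1.1 lists three necessary conditions for $J$ to have $k\ge2$ nonzero local minimizers when $\hat y\neq0$. The first holds for arbitrary data. The second concerns the condition number $\kappa(T)=\|T\|\|T^\dagger\|$ of an operator with closed range. The third concerns minimizers with small parameter as $y\to y^*$ under (1.2). None of the constants can be improved (Theorems 9, 12 and 13).

**Table 1.1.** Sharp conditions for $k$ local minimizers

| $k$ | $\lVert\hat y\rVert/\lVert y\rVert$ less than | $\kappa(T)$ greater than | $\theta$ at most |
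|---|---|---|---|
| 2 | $1/5$ | $2+\sqrt5$ | $1/\sqrt5$ |
| 3 | $1/7$ | $9.09\ldots$ | $\sqrt{3/35}$ |
| 4 | $1/9$ | $15.58\ldots$ | $1/\sqrt{21}$ |
| $k$ | $\frac1{2k+1}$ | $\tan\frac{k\pi}{2k+1}\big/\tan\frac{\pi}{2k+1}$ | $\sqrt{\frac3{4k^2-1}}$ |

### 1.3 Outline

Section 2 reviews earlier work. Section 3 solves an extremal problem for rational functions and deduces the bounds for arbitrary data. Section 4 treats small noise in infinite dimensions, including the effect of the decay of the singular values. Section 5 gives the conclusions.

## 2 Literature review

### 2.1 Multiplicative regularization

The method goes back to van den Berg, van Broekhoven and Abubakar [15]. Equation (1.1) also defines a parameter choice rule of Regińska [12], who allowed a general exponent on $\|x\|$ and related the rule to the slope of the L-curve. Gockenbach and Gorgin [7] continued the analysis of [9] and obtained weak convergence under a restriction of the type (1.2). We work with the Tikhonov value function divided by a power of $\alpha$, a device taken from Ito, Jin and Takeuchi [11].

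It is known that the rule can have several solutions. Bazán [1] studied it as a fixed-point iteration, and Bazán and Francisco [2] treated problems with several convex corners. The only general bound on the number of local minimizers that we know of comes from counting the zeros of a rational function. It equals the rank of $T$, so it gives no information in infinite dimensions.

### 2.2 Rational functions and quadrature

Heins [10] proved that the critical points of a finite Blaschke product can be prescribed. Semmler and Wegert [13] connect that problem with Stieltjes polynomials and moment problems. Eremenko and Gabrielov [6] studied rational functions with real critical points by continuation. Our Lemma 4 is an elementary result of the same kind.

Gauss quadrature is an established tool for the L-curve [3], and its use for rational interpolation of Markov functions is classical [8]. Lemma 8 applies that construction. To our knowledge, the extremal property in Theorem 6 and the resulting bounds for $k\ge2$ are new.

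## 3 Local minimizers for arbitrary data

### 3.1 Notation and assumptions

In this section we allow Regińska's general exponent. Fix $\gamma\in(0,1)$ and put
$$J_\gamma(x)=\|Tx-y\|^{2(1-\gamma)}\|x\|^{2\gamma}.$$
The local minimizers of $J$ are those of $J_{1/2}$. We assume $\hat y\ne0$. We also assume $T^*y\neq0$, since otherwise there is no nonzero stationary point.

Let $\mu$ be the spectral measure of $TT^*$ associated with $y$, restricted to $(0,\infty)$. Its total mass is $\|y\|^2-\|\hat y\|^2$. Define
$$\Phi(\alpha)=\min_x\big(\|Tx-y\|^2+\alpha\|x\|^2\big)=\|\hat y\|^2+\int\frac{\alpha}{\alpha+s}\,d\mu(s),\qquad G(\alpha)=\alpha^{-\gamma}\Phi(\alpha).$$
The function $G$ is analytic and nonconstant, so its local extrema are strict.

**Lemma 1.** *The map $\alpha\mapsto x_{\alpha,y}$ is a bijection from the local minimizers of $G$ onto the nonzero local minimizers of $J_\gamma$.*

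*Proof.* The map is injective because $\|x_{\alpha,y}\|$ is strictly decreasing. Let
$$H(x,\alpha)=\alpha^{-\gamma}(\|Tx-y\|^2+\alpha\|x\|^2).$$
For fixed $\alpha$, its only critical point is the minimizer $x_{\alpha,y}$, with value $G(\alpha)$. For fixed $x\ne0$, its only critical point is the minimizer
$$a(x)=\frac{\gamma\|Tx-y\|^2}{(1-\gamma)\|x\|^2},$$
with value $c_\gamma J_\gamma(x)$ for a constant $c_\gamma>0$.

By the chain rule, critical points of $G$ and nonzero critical points of $J_\gamma$ both correspond to pairs with $x=x_{\alpha,y}$ and $\alpha=a(x)$. Moreover,
$$c_\gamma J_\gamma(x)\ge G(a(x)),\qquad G(\alpha)\ge c_\gamma J_\gamma(x_{\alpha,y}),$$
with equality at such pairs. Since $a$ and $\alpha\mapsto x_{\alpha,y}$ are continuous, local minimality passes in both directions. ∎

### 3.2 Preliminaries

We first study the functions
$$\Psi(\alpha)=w_0+c\alpha+\sum_{i=1}^m\frac{w_i\alpha}{\alpha+s_i},\qquad w_0,\dots,w_m>0,\quad c\ge0,\quad 0<s_1<\dots<s_m. \tag{3.1}$$
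Put $N=2m$ if $c=0$ and $N=2m+1$ if $c>0$. The function $\Psi$ is positive at $0$ and increases between its poles, so its zeros and poles interlace on the negative axis. Thus $\Psi$ is a positive multiple of $p/q$, where
$$p(\alpha)=\prod_{i\text{ odd}}(\alpha+e_i),\qquad q(\alpha)=\prod_{i\text{ even}}(\alpha+e_i),\qquad 0<e_1<\dots<e_N,$$
and $e_{2i}=s_i$. Conversely, every such $p/q$ has negative residues, and hence has the form (3.1). Let $\mathcal E$ be the open set of these vectors $e\in\mathbb R^N$.

The critical points of $\alpha^{-\gamma}\Psi$ are the zeros of
$$D(\alpha)=\frac{\alpha\Psi'(\alpha)}{\Psi(\alpha)}-\gamma=\sum_{i=1}^N\frac{(-1)^{i+1}\alpha}{\alpha+e_i}-\gamma=d\,\frac{W_e(\alpha)}{P(\alpha)}. \tag{3.2}$$
Here $P=pq$, the polynomial $W_e$ is monic of degree $N$, and $d$ equals $-\gamma$ for even $N$ and $1-\gamma$ for odd $N$.

**Definition 2.** A vector $e\in\mathcal E$ is *full* if all zeros of $W_e$ are real and positive. We then list them, with multiplicity, as $\alpha_1\le\dots\le\alpha_N$.

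**Lemma 3.** *There is a constant $C=C(N,\gamma)$ such that every full $e$ satisfies $C^{-1}\alpha_i\le e_i\le C\alpha_i$ for all $i$.*

*Proof.* Choose $M>1$ with $N/(M-1)<\min\{\gamma,1-\gamma\}$. Call a radius $\varrho$ good if no $e_i$ lies in $[\varrho/M,\varrho M]$.

On the circle $|\zeta|=\varrho$ with $\varrho$ good, $D(\zeta)$ stays within $N/(M-1)$ of $-\gamma$ or of $1-\gamma$, according as the number of $e_i<\varrho$ is even or odd. Its winding number is therefore zero. By the argument principle, equally many $\alpha_i$ and $e_i$ are smaller than $\varrho$.

Consequently no good radius lies strictly between $\alpha_i$ and $e_i$. The other radii form a set of logarithmic length at most $2N\log M$, so $C=M^{2N}$ works. ∎

**Lemma 4.**

1. *For a compact interval $I\subset(0,\infty)$, the full vectors whose zeros lie in $I$ form a compact subset of $\mathcal E$.*
2. *At a full vector, the map $e\mapsto W_e$ into the monic polynomials of degree $N$ has invertible derivative.*
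3. *Any $N$ positive numbers, with repetitions allowed, are the zeros of some $W_e$.*

*Proof.* (1) By Lemma 3 it suffices to exclude $e_i=e_{i+1}$ at a limit point. In that case $p$ and $q$ share the zero $-e_i$, so $dW_e=\alpha(p'q-pq')-\gamma pq$ vanishes there. This is impossible, because the zeros of the limit polynomial lie in $I$.

(2) For $\nu>0$, a nontrivial sum $\sum_{i=1}^Nc_i(\alpha+e_i)^{-\nu}$ has at most $N-1$ positive zeros, counted with multiplicity. Indeed, multiplying by $(\alpha+e_N)^\nu$ and differentiating gives $(\alpha+e_N)^{\nu-1}$ times a sum of the same kind with $N-1$ terms and exponent $\nu+1$. The claim follows from Rolle's theorem by induction.

Let a dot denote the derivative in a direction $\dot e$. If $\dot W=0$, then $\dot D=-D\dot P/P$ vanishes at the $N$ positive zeros of $D$, with multiplicity. But
$$\dot D=-\alpha\sum_i\frac{(-1)^{i+1}\dot e_i}{(\alpha+e_i)^2}, \tag{3.3}$$
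so $\dot e=0$.

(3) The attainable lists form a subset of $(0,\infty)^N$ that is closed by (1) and open by (2). It is also nonempty. For $e_i=M^{3i}$, the estimate in Lemma 3 shows that $D$ alternates in sign at the points $M^{3i+3/2}$, $0\le i\le N$. Connectedness completes the proof. ∎

The extremal vector will be the one whose zeros coincide.

**Lemma 5.** *There is exactly one $e^*\in\mathcal E$ with $W_{e^*}=(\alpha-1)^N$. If $N=2k$, then*
$$\prod_{i=1}^k\frac{e^*_{2i}}{e^*_{2i-1}}=\prod_{j=1}^k\Big(\frac{j+\gamma}{j-\gamma}\Big)^2. \tag{3.4}$$
*If $\gamma=1/2$, then $e_i^*=\tan^2\frac{i\pi}{2N+2}$ for every $N$.*

*Proof.* Existence is Lemma 4(3). The condition on $W$ says that a multiple of $p/q$ equals $\alpha^\gamma+O((\alpha-1)^{N+1})$, so this multiple is a Padé approximant of $\alpha^\gamma$. For two such approximants with numerator and denominator degrees at most $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, the numerator of the difference has degree at most $N$ and a zero of order $N+1$. The approximants therefore coincide.

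For $N=2k$, consider
$$p_0={}_2F_1(-k,-k-\gamma;1-\gamma;\alpha),\qquad q_0={}_2F_1(-k,-k+\gamma;1+\gamma;\alpha).$$
These are polynomials of degree $k$ with positive coefficients. The functions $p_0$ and $\alpha^\gamma q_0$ solve the same hypergeometric equation. By Abel's formula, their Wronskian is a multiple of $\alpha^{\gamma-1}(1-\alpha)^{2k}$. Hence $p_0/q_0$ is a multiple of the Padé approximant. Both polynomials have constant term $1$, and their leading coefficients are $\prod_{j\le k}\frac{j+\gamma}{j-\gamma}$ and its reciprocal. Comparing the values at $0$ and $\infty$ gives (3.4).

For $\gamma=1/2$, put $n=N+1$ and $z=\sqrt\alpha$. The approximant is
$$z\,\frac{(1+z)^n+(1-z)^n}{(1+z)^n-(1-z)^n}=\frac{\sum_j\binom n{2j}\alpha^j}{\sum_j\binom n{2j+1}\alpha^j}. \tag{3.5}$$
At $\alpha=-\tan^2\phi$ it equals $\tan\phi\cot n\phi$, which gives the zeros and poles. ∎

### 3.3 Analysis of the rational case

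The next theorem says that $e^*$ minimizes all the consecutive ratios at once.

**Theorem 6.** *If $e$ is full, then*
$$\frac{e_{i+1}}{e_i}\ge\frac{e^*_{i+1}}{e^*_i},\qquad 1\le i<N.$$
*Every one of these inequalities is strict unless $\alpha_1=\dots=\alpha_N$.*

*Proof.* Fix $i$ and a compact interval $I\subset(0,\infty)$. By Lemma 4(1), the ratio $e_{i+1}/e_i$ attains a minimum over the full vectors with zeros in $I$. A vector whose zeros coincide is a multiple of $e^*$, by scaling and Lemma 5. It is therefore enough to show that no other vector is a minimizer.

Suppose $\alpha_r<\alpha_{r+1}$. We construct a variation that moves every zero toward this gap and decreases the ratio.

*Step 1: a positive Laurent series.* Put
$$Q(\zeta)=\prod_{j\le r}(\zeta-\alpha_j)\prod_{j>r}(\alpha_j-\zeta).$$
Expanding each reciprocal factor in a geometric series shows that all Laurent coefficients of $1/Q$ on $\alpha_r<|\zeta|<\alpha_{r+1}$ are positive. This remains true after multiplication by any nonzero polynomial with nonnegative coefficients.

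Write $P/Q=U+V$, where $U$ collects the nonnegative powers and $V$ the negative powers. By partial fractions, both are rational. The poles of $V$ are $\alpha_1,\dots,\alpha_r$, those of $U$ are $\alpha_{r+1},\dots,\alpha_N$, and $V(\infty)=0$. Positivity of the coefficients gives
$$U(\alpha_j)>0\quad(j\le r),\qquad V(\alpha_j)>0\quad(j>r). \tag{3.6}$$
By (3.2), the product $D(U+V)$ is constant.

*Step 2: the variation.* Set $\dot e_l=-e_lV(-e_l)$. Since $DV$ and $-DU$ differ by a constant, $DV$ is regular at every $\alpha_j$. It vanishes at infinity, and its residues at the points $-e_l$ give
$$DV=\sum_l\frac{(-1)^{l+1}\dot e_l}{\zeta+e_l}.$$
By (3.3),
$$\dot D=\zeta(DV)'=-\zeta(DU)'.$$

Let $a$ be a zero of $W_e$ of multiplicity $\nu$. Then $\dot W/W_e=\dot D/D+\dot P/P$ has a simple pole at $a$. The residue is $-\nu aU(a)$ if $a\le\alpha_r$ and $\nu aV(a)$ if $a\ge\alpha_{r+1}$. Since $\deg\dot W<N$, it follows that
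$$\frac{\dot W}{W_e}=-\sum_j\frac{\dot\alpha_j}{\zeta-\alpha_j},\qquad\text{where}\quad \dot\alpha_j:=\begin{cases}\alpha_jU(\alpha_j),&j\le r,\\-\alpha_jV(\alpha_j),&j>r.\end{cases}$$
Thus $\dot W$ is the derivative at $t=0$ of $\prod_j(\zeta-\alpha_j-t\dot\alpha_j)$.

By Lemma 4(2), these polynomials equal $W_{e(t)}$ for a smooth curve with $e(0)=e$ and $e'(0)=\dot e$. By (3.6), their zeros remain in $I$ for small $t>0$.

*Step 3: the ratio decreases.* The function $P/((\zeta+e_l)Q)$ is regular at $-e_l$. Its Laurent coefficient of $\zeta^{-1}$ is the sum of its residues at the poles $\alpha_j$ with $j\le r$. These are also the residues of $V/(\zeta+e_l)$ there. The latter function is $O(\zeta^{-2})$ at infinity, so the sum equals $-V(-e_l)$. Therefore
$$\frac{d}{dt}\log\frac{e_{i+1}(t)}{e_i(t)}\bigg|_{t=0}=V(-e_i)-V(-e_{i+1})=-(e_{i+1}-e_i)\,[\zeta^{-1}]\frac{\prod_{l\ne i,i+1}(\zeta+e_l)}{Q(\zeta)}.$$
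The coefficient on the right is positive by Step 1. Hence $e$ is not a minimizer. ∎

For $\Psi$ as in (3.1), define $\Theta(e)=(w_0+\dots+w_m)/w_0$.

**Corollary 7.** *Let $N\ge2$, and let $e$ be full with distinct zeros. Then $\Theta(e)>\Theta(e^*)$, and there are such vectors arbitrarily close to $e^*$. Moreover,*
$$\Theta(e^*)=\prod_{j=1}^k\Big(\frac{j+\gamma}{j-\gamma}\Big)^2\ \text{ if }N=2k,\qquad \Theta(e^*)=\frac{4k^2-1}{3}\ \text{ if }N=2k-1\text{ and }\gamma=\tfrac12 .$$

*Proof.* The approximation statement follows from Lemma 4(2). For even $N$ we have $\Theta=\Psi(\infty)/\Psi(0)=\prod_i e_{2i}/e_{2i-1}$, so Theorem 6 and (3.4) apply.

For odd $N$, expansion of $p/q$ at infinity gives
$$\Theta(e)=(e_1-e_2+\dots+e_N)\,\frac{e_2e_4\cdots e_{N-1}}{e_1e_3\cdots e_N}.$$
This depends only on the consecutive ratios. Split the alternating sum as $S_1+S_2$, where $S_1$ contains the first $i$ terms. Then $S_2>0$, and $S_1<0$ if $i$ is even.

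Multiplying $e_{i+1},\dots,e_N$ by $t$ makes $\Theta$ a fixed positive multiple of $S_1+tS_2$ for odd $i$, and of $S_1/t+S_2$ for even $i$. So $\Theta$ increases strictly in each ratio, and Theorem 6 applies again.

Finally, for $n=2k$ the function (3.5) has value $1/n$ at zero and equals $\frac1n\big(\alpha+\frac{n^2-1}3\big)+O(1/\alpha)$ at infinity. ∎

### 3.4 Reduction to the rational case

We use the following facts about Gauss quadrature [14, Section 3.4]. Consider a finite positive measure on a bounded subset of $(0,\infty)$ that is not concentrated on fewer than $m$ points. It has an $m$-point rule with positive weights that is exact for polynomials of degree at most $2m-1$. The nodes are positive and lie in the convex hull of the support.

**Lemma 8.** *Suppose $G$ has $k$ local minimizers, the largest of which is $\tau$.*

1. *There is a function (3.1) with $N=2k$, $w_0=\|\hat y\|^2$ and $w_0+\dots+w_k\le\|y\|^2$, whose vector $e$ is full with distinct zeros. Its $s_i$ lie in the convex hull of the support of $\mu$.*
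2. *If $k\ge2$, there is also a function (3.1) with $N=2k-1$ and $w_0=\|\hat y\|^2$, whose vector is full with distinct zeros, such that*
$$w_1+\dots+w_{k-1}\le\int\min\{1,K\tau/s\}^2\,d\mu(s).$$
*Here $K$ depends only on $k$ and $\gamma$.*

*Proof.* Call the minimizers $\tau_1<\tau_3<\dots<\tau_{2k-1}=\tau$. Let $\tau_{2i}$ maximize $G$ between consecutive ones, and take $\tau_{2k}$ slightly larger than $\tau$. Then
$$G(\tau_1)<G(\tau_2)>G(\tau_3)<\dots<G(\tau_{2k}). \tag{3.7}$$
If $\mu$ were concentrated on fewer than $k$ points, (3.2) would allow at most $2k-2$ critical points. So this is not the case.

For either value of $N$, put $m=\lfloor N/2\rfloor$ and $\omega(s)=\prod_{j\le N}(s+\tau_j)$. Let $s_i$ and $w_i/\omega(s_i)$ be the nodes and weights of the $m$-point Gauss rule for $d\mu/\omega$. Define
$$\Pi(s)=\prod_{i=1}^m(s-s_i),\qquad E(f)=\int f\,d\mu-\sum_{i=1}^mw_if(s_i),\qquad c_0=\int\frac{\Pi^2}{\omega}\,d\mu.$$
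For a polynomial $g$, we have $E(g/\omega)=0$ if $\deg g<2m$, and $E(g/\omega)=c_0$ if $g$ is monic of degree $2m$.

If $N=2k$, then $E(1/(s+\tau_j))=0$ for all $j$, and we take $c=0$. If $N=2k-1$, then $E(1/(s+\tau_j))=c_0>0$ for $j\le N$, and we take $c=c_0$. With $w_0=\|\hat y\|^2$, in both cases
$$\Psi(\tau_j)=\Phi(\tau_j),\qquad 1\le j\le N.$$

The function $\alpha^{-\gamma}\Psi$ tends to infinity at zero. At infinity it tends to zero for even $N$ and to infinity for odd $N$. Put $\tau_0=0$ and reset $\tau_{N+1}=\infty$. By (3.7), this function has a local minimum in $(\tau_{j-1},\tau_{j+1})$ for every odd $j\le N$, and a local maximum there for every even $j\le N$. Hence $e$ is full with distinct zeros.

For $N=2k$ we also have $E(1)=c_0\ge0$, which proves (1).

For $N=2k-1$, all local maxima lie below $\tau$, so $\alpha_{N-1}<\tau$. Lemma 3 gives $s_m=e_{N-1}\le C\tau$. Put
$$\Lambda=\sum_{j\le N}\tau_j+2\sum_is_i\le(N+2mC)\tau,\qquad S(s)=1-\frac{\Pi(s)^2(s+\Lambda)}{\omega(s)}.$$
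The choice of $\Lambda$ makes $\omega S$ a polynomial of degree at most $N-2=2m-1$. Since $S(s_i)=1$, we obtain
$$\sum_{i=1}^mw_i=\int S\,d\mu.$$
Clearly $S\le1$ on $(0,\infty)$. The coefficient of $s^j$ in $\omega S$ is bounded by $2^{N+1}\Lambda^{N-j}$, and $\omega(s)\ge s^N$. Hence $S(s)\le N2^{N+1}\Lambda^2/s^2$ for $s\ge\Lambda$. This proves (2). ∎

### 3.5 Bounds and examples

**Theorem 9.** *Suppose $\hat y\ne0$ and $J_\gamma$ has at least $k\ge1$ nonzero local minimizers. Then*
$$\frac{\|\hat y\|}{\|y\|}<\prod_{j=1}^k\frac{j-\gamma}{j+\gamma}.$$
*For $\gamma=1/2$ the right side is $1/(2k+1)$. If $\gamma=1/2$, $k\ge2$ and $R(T)$ is closed, then also*
$$\kappa(T)>\tan\frac{k\pi}{2k+1}\Big/\tan\frac{\pi}{2k+1}.$$
*These constants are approached simultaneously by problems with $(k+1)\times k$ matrices that have exactly $k$ nonzero local minimizers.*

*Proof.* Take $e$ from Lemmas 1 and 8(1). Corollary 7 gives
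$$\|y\|^2/\|\hat y\|^2\ge\Theta(e)>\Theta(e^*).$$
If $R(T)$ is closed, then $\mu$ is supported in $[\|T^\dagger\|^{-2},\|T\|^2]$. For $k\ge2$, Theorem 6 therefore gives
$$\kappa(T)^2\ge e_{2k}/e_2>e^*_{2k}/e_2^*.$$
Lemma 5 evaluates the last ratio.

Conversely, take a full $e$ with $2k$ distinct zeros, and write $p/q$ in the form (3.1). Let
$$A=\begin{pmatrix}\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_k})\\0\end{pmatrix},\qquad b=(\sqrt{w_1},\dots,\sqrt{w_k},\sqrt{w_0})^{\mathsf T}.$$
For this problem $\Phi=p/q$, so the local minimizers of $G$ are $\alpha_1,\alpha_3,\dots,\alpha_{2k-1}$. Also $\|b\|^2/\|\hat b\|^2=\Theta(e)$ and $\kappa(A)^2=e_{2k}/e_2$. Now let $e\to e^*$. ∎

By Lemma 4(3), the same construction realizes any $2k$ distinct positive numbers as the complete set of positive solutions of (1.1).

## 4 Local minimizers for infinite-dimensional problems

### 4.1 Preliminaries

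From now on $\gamma=1/2$ and $R(T)^\perp\neq\{0\}$. Fix $y^*\in R(T)\setminus\{0\}$, and write $x^*=T^\dagger y^*$ and $\delta=\|y-y^*\|$. For $0<\theta\le1$, let
$$\mathcal C_\theta=\{y\ne y^*:\|\hat y\|\ge\theta\|y-y^*\|\}.$$
With $u=\alpha/(\alpha+s)$, the spectral theorem gives
$$F(\alpha,y)=\Phi(\alpha)-2\alpha\Phi'(\alpha)=-2\alpha^{3/2}G'(\alpha)=\|\hat y\|^2+\int u(2u-1)\,d\mu. \tag{4.1}$$
In particular $F(0^+,y)=\|\hat y\|^2$. Local minimizers correspond to sign changes of $F$ from positive to negative.

We use the standard limits [5]
$$x_{\alpha,y^*}\to x^*,\qquad \alpha^{-1/2}\|Tx_{\alpha,y^*}-y^*\|\to0\qquad(\alpha\to0). \tag{4.2}$$
Both follow from the spectral theorem by dominated convergence. They allow us to fix $\alpha^*>0$ with $F(\cdot,y^*)<0$ on $(0,\alpha^*]$. Any such $\alpha^*$ will do, and we call a parameter *small* if it lies in this interval.

Define
$$\mathcal N(\theta)=\limsup_{y\to y^*,\ y\in\mathcal C_\theta}\#\{\alpha\in(0,\alpha^*]:x_{\alpha,y}\text{ is a local minimizer of }J(\cdot\,;y)\}.$$

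**Lemma 10.**

1. *There is $C_*>0$, independent of $y$, such that $F(\alpha,y)<0$ whenever $C_*\delta^2\le\alpha\le\alpha^*$.*
2. *For fixed $K>0$, as $y\to y^*$,*
$$\|\hat y\|^2+\int\min\{1,K\delta^2/s\}^2\,d\mu(s)\le(1+o(1))\delta^2.$$

*Proof.* (1) The function $\|x_{\alpha,y^*}\|-\alpha^{-1/2}\|Tx_{\alpha,y^*}-y^*\|$ is positive and continuous on $(0,\alpha^*]$. By (4.2) it has a lower bound $c_*>0$ there. Replacing $y^*$ by $y$ changes $\sqrt\alpha\|x_{\alpha,y}\|$ by at most $\delta/2$ and the residual norm by at most $\delta$. Thus
$$\sqrt\alpha\|x_{\alpha,y}\|-\|Tx_{\alpha,y}-y\|\ge c_*\sqrt\alpha-\tfrac32\delta,$$
and $C_*=4/c_*^2$ works.

(2) Put $\chi(s)=\min\{1,K\delta^2/s\}$, with $\chi(0)=1$. The left side equals $\|\chi(TT^*)y\|^2$, and
$$\|\chi(TT^*)y\|\le\delta+\|\chi(TT^*)Tx^*\|.$$
The quantity $\delta^{-2}\|\chi(TT^*)Tx^*\|^2$ is the integral of $s\chi(s)^2/\delta^2$ against the spectral measure of $T^*T$ associated with $x^*$. The integrand is at most $K$ and tends to zero pointwise, so the integral tends to zero. ∎

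Since $F(0^+,y)>0$ on $\mathcal C_\theta$, part (1) shows that $\mathcal N(\theta)\ge1$.

### 4.2 Uniqueness and the general upper bound

**Theorem 11.** *Let $\theta>1/\sqrt5$. For all $y\in\mathcal C_\theta$ sufficiently close to $y^*$, equation (1.1) has exactly one small solution $\alpha(y)$, and this solution gives a local minimizer. The function $\alpha(\cdot)$ is smooth, with $\alpha(y)=O(\delta^2)$ and $\|\nabla\alpha(y)\|=O(\delta)$.*

*Proof.* Differentiating (4.1) gives
$$\alpha\,\partial_\alpha F-F=-\|\hat y\|^2+\int u^2(3-4u)\,d\mu .$$
We have $u^2(3-4u)\le\min\{1/4,\,3\alpha^2/s^2\}$. Apply Lemma 10(2) with $K=\sqrt{12}\,C_*$. Uniformly for $0<\alpha\le C_*\delta^2$,
$$\alpha\,\partial_\alpha F-F\le\tfrac14\big(1-5\theta^2+o(1)\big)\delta^2<0. \tag{4.3}$$
So $F/\alpha$ is strictly decreasing on this interval. Together with Lemma 10(1), this gives a unique small zero. It is simple, and $F$ changes from positive to negative there.

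The function $F$ is smooth on $(0,\infty)\times Y$. Applying the preceding argument with a slightly smaller $\theta$, and then the implicit function theorem, shows that $\alpha(\cdot)$ is smooth near each of the data under consideration.

At the zero, (4.3) and $\alpha\le C_*\delta^2$ bound $|\partial_\alpha F|$ away from zero. Since $|u(2u-1)|\le u$,
$$\|\nabla_yF\|\le2\|Tx_{\alpha,y}-y\|\le2\delta+\sqrt\alpha\|x^*\|=O(\delta).$$
This gives the gradient estimate. ∎

**Theorem 12.** *For every $\theta\in(0,1]$,*
$$\mathcal N(\theta)\le\tfrac12\sqrt{1+3/\theta^2}.$$

*Proof.* The right side is at least $1$. Suppose $k\ge2$ local minimizers with small parameters exist along a sequence $y\to y^*$ in $\mathcal C_\theta$. By Lemma 10(1), their parameters are at most $C_*\delta^2$. Lemma 8(2), Corollary 7 and Lemma 10(2) then give
$$\frac{4k^2-1}{3}\,\|\hat y\|^2<w_0+\dots+w_{k-1}\le(1+o(1))\delta^2 .$$
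Hence $(4k^2-1)\theta^2\le3$. ∎

### 4.3 Counter-examples

Let $T=\sum_n\sigma_n\psi_n\otimes\varphi_n$ be compact and of infinite rank, and fix a unit vector $z\in R(T)^\perp$. We first show how the noise can reproduce a function (3.1) with $c=\|x^*\|^2$.

Let $t\to0$, possibly along a sequence. Suppose there are indices $n_i=n_i(t)$ with $\sigma_{n_i}^2/t^2\to s_i$. These indices are eventually distinct and tend to infinity. Put
$$y_t=y^*+t\Big(\sqrt{w_0}\,z+\sum_{i=1}^m\sqrt{w_i}\,\psi_{n_i}\Big). \tag{4.4}$$
By (4.2), locally uniformly for $\beta\in(0,\infty)$,
$$x_{t^2\beta,y_t}=x^*+\sum_{i=1}^m\frac{\sqrt{w_is_i}}{s_i+\beta}\,\varphi_{n_i}+o(1), \tag{4.5}$$
$$t^{-2}\|Tx_{t^2\beta,y_t}-y_t\|^2\to w_0+\sum_{i=1}^m\frac{w_i\beta^2}{(s_i+\beta)^2}.$$
Since $\langle x^*,\varphi_{n_i}\rangle\to0$, it follows that, locally uniformly,
$$t^{-2}F(t^2\beta,y_t)\to w_0-\beta\|x^*\|^2+\sum_{i=1}^mw_i\frac{\beta(\beta-s_i)}{(\beta+s_i)^2}=\Psi(\beta)-2\beta\Psi'(\beta). \tag{4.6}$$

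**Theorem 13.** *Let $T$ be compact and of infinite rank, and let $k$ be an integer with $2\le k<\frac12\sqrt{1+3/\theta^2}$. If $k\ge3$, assume also that $\sigma_{n+1}/\sigma_n\to1$. Then $\mathcal N(\theta)\ge k$. Along a suitable sequence $y\to y^*$ in $\mathcal C_\theta$, there are $k$ local minimizers that all converge weakly to $x^*$, while their mutual distances tend to positive limits.*

*Proof.* By Corollary 7, there is a full $e$ with $2k-1$ distinct zeros $\beta_1<\dots<\beta_{2k-1}$ and $\Theta(e)<\theta^{-2}$. Take $\Psi=\|x^*\|^2p/q$.

For $k=2$, let $t$ run through $\sigma_n/\sqrt{s_1}$ and take $n_1=n$. For $k\ge3$, let $n_i$ be the last index with $\sigma_{n_i}^2\ge t^2s_i$. In both cases $\sigma_{n_i}^2/t^2\to s_i$.

The data (4.4) satisfy $\|\hat y_t\|^2/\|y_t-y^*\|^2=1/\Theta(e)$, so they lie in $\mathcal C_\theta$. The limit in (4.6) changes from positive to negative at $\beta_1,\beta_3,\dots,\beta_{2k-1}$. Hence $G$ has local minimizers $t^2(\beta_{2j-1}+o(1))$ for $1\le j\le k$. The remaining assertions follow from (4.5). ∎

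Nonuniqueness might be harmless if one solution could be selected continuously. The next theorem excludes this, even when stationary points that are not minimizers are allowed.

**Theorem 14.** *Let $T$ be compact and of infinite rank, and let $0<\theta<1/\sqrt5$. Let $\alpha(\cdot)$ be any rule that assigns a small solution of (1.1) to each $y\in\mathcal C_\theta$ near $y^*$. Then there are points $y_n\to y^*$ in $\mathcal C_\theta$ at which $y\mapsto x_{\alpha(y),y}$ is discontinuous, with oscillation at least $c_\theta\|x^*\|$. The constant $c_\theta>0$ depends only on $\theta$.*

*Proof.* By scaling the data we may assume $\|x^*\|=1$. For $w>4$, put
$$f(\beta)=\beta+w\frac{\beta(1-\beta)}{(1+\beta)^2},\qquad\text{so that}\quad f'(\beta)=1-w\frac{3\beta-1}{(1+\beta)^3}.$$
The last fraction increases to $1/4$ at $\beta=1$ and then decreases to zero. Thus there are $\beta_-<1<\beta_+$ such that $f$ decreases on $[\beta_-,\beta_+]$ and increases elsewhere. Also $f(1)=1$, and $f(\beta_\pm)\to1$ as $w\downarrow4$.

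Since $\theta^2<1/5$, we can fix $w$, $v_0>0$ and $v_1$ with
$$v_0<f(\beta_+)<1<f(\beta_-)<v_1,\qquad \frac{v_0}{v_0+w}>\theta^2.$$
Choose $\varepsilon>0$ so that $f>1$ on $I_-=[\beta_--\varepsilon,\beta_-+\varepsilon]$ and $f<1$ on $I_+=[\beta_+-\varepsilon,\beta_++\varepsilon]$.

For $v\in[v_0,v_1]$, the data
$$y_{n,v}=y^*+\sigma_n(\sqrt v\,z+\sqrt w\,\psi_n)$$
lie in $\mathcal C_\theta$. We have
$$\sigma_n^{-2}F(\sigma_n^2\beta,y_{n,v})=v-f_n(\beta),$$
where $f_n$ does not depend on $v$. By (4.6), $f_n\to f$ locally uniformly.

Put $\beta_n(v)=\alpha(y_{n,v})/\sigma_n^2$, so that $f_n(\beta_n(v))=v$. Lemma 10(1) and the bound
$$f_n(\beta)\le\beta\|x_{\sigma_n^2\beta,y_{n,v}}\|^2\le\beta(1+\sqrt w)^2$$
confine all the $\beta_n(v)$ to a fixed compact subinterval of $(0,\infty)$. For large $n$ we therefore have:

- $\beta_n(v_0)<\beta_-$, and $\beta_n(v)\notin I_-$ for $v\in[v_0,1]$;
- $\beta_n(v_1)>\beta_+$, and $\beta_n(v)\notin I_+$ for $v\in[1,v_1]$.

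If $\beta_n(1)>1$, then on $[v_0,1]$ the function $\beta_n$ takes values on both sides of $I_-$ without entering it. If $\beta_n(1)\le1$, the same holds for $[1,v_1]$ and $I_+$. By connectedness, there is a point $v$ every neighborhood of which contains values from both sides. Let $y_n=y_{n,v}$ for this $v$.

Finally, for every $v$ and $\beta$,
$$\langle x_{\sigma_n^2\beta,y_{n,v}},\varphi_n\rangle=\frac{\sqrt w+\langle x^*,\varphi_n\rangle}{1+\beta}.$$
The numerator exceeds $2$ for large $n$. The oscillation at $y_n$ is thus at least $4\varepsilon/(1+\beta_+)^2$. ∎

### 4.4 Geometrically decaying singular values

The hypothesis $\sigma_{n+1}/\sigma_n\to1$ in Theorem 13 covers the mildly ill-posed case $\sigma_n\sim cn^{-a}$. It cannot be omitted.

**Theorem 15.** *Let $T$ be compact and of infinite rank, with $\sigma_{n+1}\le\lambda\sigma_n$ for all $n$ and some $\lambda<1$. There is a constant $C$, independent of $\theta$, such that*
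$$\log_3(1/\theta)\le\mathcal N(\theta)\le C\log(2/\theta).$$

*Proof. Upper bound.* We first claim that the number of zeros of $F(\cdot,y)$ in $[a,2a]$ is bounded uniformly over $a>0$ and over $y$ with $\hat y\ne0$. Write
$$\frac{\Phi(a\zeta)}{\Phi(a)}=\int_{[0,\infty]}\frac{\zeta(1+s)}{\zeta+s}\,d\nu(s).$$
Here $\nu$ is a probability measure, and consecutive points of its support in $(0,\infty)$ have ratio at least $\lambda^{-2}$.

If the claim fails along a sequence, pass to a subsequence for which these measures converge weakly on $[0,\infty]$. The functions then converge locally uniformly on $\mathbb C\setminus(-\infty,0]$ to a function $\Phi_\infty$ with $\Phi_\infty(1)=1$. The separation of the support persists, so $\Phi_\infty$ is meromorphic on $\mathbb C\setminus\{0\}$. But Hurwitz's theorem forces $\Phi_\infty-2\zeta\Phi_\infty'\equiv0$, that is, $\Phi_\infty=\sqrt\zeta$. This contradiction proves the claim.

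If $F(a,y)=0$, then
$$\Phi(2a)-\Phi(a)=\int\frac{as\,d\mu}{(2a+s)(a+s)}\ge\tfrac12a\Phi'(a)=\tfrac14\Phi(a).$$
Cover the small zeros by $\ell$ disjoint intervals $[a,2a]$, each beginning at a zero. Since $\Phi$ is increasing, Lemma 10(1) gives
$$(5/4)^\ell\|\hat y\|^2\le\Phi(2C_*\delta^2)\le(1+2C_*\|x^*\|^2)\,\delta^2.$$
Hence $\ell=O(\log(2/\theta))$, and the claim yields the upper bound.

*Lower bound.* It suffices to show $\mathcal N(\theta)\ge m+1$ whenever $m\ge1$ and $3^m<1/\theta$. Choose $L>9$ with $L^m\le\theta^{-2}$. Use the data (4.4) with $w_0=1$ and $w_i=(L-1)L^{i-1}$. They lie in $\mathcal C_\theta$, because $w_0+\dots+w_m=L^m$.

This time fix a small $t$, and let the indices vary so that $\sigma_{n_m}\to0$ and $\sigma_{n_i}/\sigma_{n_{i+1}}\to0$. By (4.1) and (4.2),
$$t^{-2}F(\sigma_{n_i}^2/3,y_t)\to L^{i-1}-w_i/8<0,\qquad t^{-2}F(\sigma_{n_i}^2,y_t)\to L^{i-1}>0.$$
Since $F(0^+,y_t)>0>F(\alpha^*,y_t)$, suitable indices give at least $m+1$ changes from positive to negative. As $t$ can be arbitrarily small, $\mathcal N(\theta)\ge m+1$. ∎

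## 5 Conclusions

For data with $\hat y\neq0$, the relative least-squares residual bounds the number of nonzero local minimizers of the multiplicative functional, independently of the dimension. The optimal constants come from the Padé approximants of $\sqrt\alpha$.

Under the noise condition (1.2), the finite-dimensional uniqueness and stability theorem of [9] extends to bounded operators when $\theta>1/\sqrt5$. When $\theta<1/\sqrt5$, both of its conclusions fail for every compact operator of infinite rank with non-dense range and every nonzero $y^*\in R(T)$. For such operators with $\sigma_{n+1}/\sigma_n\to1$, Theorems 12 and 13 give
$$\mathcal N(\theta)=\Big\lfloor\tfrac12\sqrt{1+3/\theta^2}\Big\rfloor$$
whenever the expression inside the floor is not an integer. For geometrically decaying singular values, the growth in $1/\theta$ is only logarithmic.

We have not decided the count at the threshold values $\theta=\sqrt{3/(4k^2-1)}$, $k\ge2$, where these two theorems leave the possibilities $k-1$ and $k$. We have also not determined the optimal constant in the logarithmic bound.
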